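# How Fast Can the Incentive to Deviate from Dual Decomposition Vanish?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cost allocation among strategic agents whose costs are a fixed quadratic plus a private convex Lipschitz function. Tanaka, Farokhi and Langbort showed that dual decomposition with a Groves-type tax is asymptotically incentive compatible. For two agents in high dimension, we determine the best rate over all taxes and all randomized mechanisms that use price and value queries. Let $\delta\le\varepsilon$ be small. If the decision must be feasible and lose at most $\varepsilon$ in efficiency, reducing the ex-post incentive to deviate to $\delta$ takes $\Theta(\delta^{-1/2})$ rounds, even when $\varepsilon$ is a constant. If the constraint may also be violated by $\varepsilon$, it takes $\Theta(\varepsilon^{-1/2}\log(2\varepsilon/\delta))$ rounds. The lower bounds hold once the dimension $d$ exceeds a polynomial in $1/\delta$. They extend to arbitrary messages of total length $d^2/\mathrm{poly}(1/\delta)$ bits.

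## I. Introduction

An iterative algorithm for a large allocation problem has to be stopped after finitely many rounds. When its steps are carried out by self-interested agents, stopping leaves two errors: the decision is not quite optimal, and an agent may gain by not following the algorithm. The first error is well understood. This paper is about the second.

Building on distributed Vickrey-Clarke-Groves mechanisms [3], Tanaka, Farokhi and Langbort [1] attach a tax to dual decomposition under which the gain from a deviation is at most the optimization error. The gain therefore tends to zero, a property they call *asymptotic incentive compatibility*. The notion is developed further in [2], [4]. It is shown in [2] that, for rich type spaces, Groves taxes are necessary if efficiency and incentive compatibility are both exact. This leaves open whether another tax, or a less accurate decision, could make the gain vanish faster.

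Lower bounds for distributed optimization, such as [5], [6], do not settle this question. A mechanism can be inaccurate and still leave no incentive to deviate, for instance by optimizing exactly over a restricted range [7]. Lower bounds that do concern truthfulness, such as [8]–[10], treat combinatorial auctions, where even the underlying optimization problem has no efficient approximation scheme.

We show that the answer depends on a distinction noted in [1, Remark 3]. The dual decomposition mechanism of [1] projects its output onto the feasible set, whereas its two consensus mechanisms are feasible only in the limit. For costs that are a fixed quadratic plus a convex Lipschitz function, the number of rounds needed for efficiency loss $\varepsilon$ and incentive $\delta\le\varepsilon$ is as follows.

| Decision | Rounds |
|---|---|
| Feasible | $\Theta(\delta^{-1/2})$ |
| Within distance $\varepsilon$ of feasible | $\Theta(\varepsilon^{-1/2}\log(2\varepsilon/\delta))$ |

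Here two agents face a consensus constraint, $\varepsilon$ is at most a small absolute constant, the dimension is at least a polynomial in $1/\delta$, and the agents answer price and value queries. Thus the tax of [1], with an accelerated price update, has the optimal rate among feasible mechanisms, and accepting a small constant efficiency loss does not improve that rate. Accepting a small constraint violation improves it exponentially.

The upper bounds combine known tools, and our main contribution is the pair of lower bounds. We let an agent imitate a rotated copy of his own type. Averaging over rotations, as in the invariance arguments of statistical decision theory, cancels the tax. We then apply this to a chain of constraints split between the agents, in the manner of [5], [6]. The exponential bound comes from showing that an agent's best imitation produces a moment sequence along the chain, and such a sequence cannot end abruptly.

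## II. A Brief Review of Distributed Mechanisms

### A. The allocation problem

A leader chooses $x=(x_1,\dots,x_N)$, $x_i\in\mathbb R^d$, for $N$ followers. He wishes to solve

$$\min\ V(x)=\sum_{i=1}^N v_i(x_i)\quad\text{s.t.}\quad Rx=0,\qquad v_i(x_i)=\tfrac12\|x_i\|^2+\theta_i(x_i).\tag{1}$$

The private *type* $\theta_i$ is any convex 1-Lipschitz function with $\theta_i(0)=0$. We normalize $R=[R_1\cdots R_N]$ so that $RR^T=I$. Then $\|Rx\|$ is the distance from $x$ to the feasible set. The optimal value is denoted by $V^*$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. A *contraction* is a linear map of norm at most one.

### B. Mechanisms

In each round of a *$K$-round mechanism*, every follower sends a message. The suggested message depends on his type, the messages of earlier rounds and random seeds. After round $K$, the leader computes a decision $x$ and taxes $t_1,\dots,t_N$ from the messages and seeds. The net cost of follower $i$ is $v_i(x_i)+t_i$. All maps are measurable, and expected taxes under the suggested strategies are finite. Nothing else is assumed about the taxes.

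**Definition 1.** A mechanism is *$(\varepsilon,\varphi,\delta)$-faithful* if, for every type profile, the suggested strategies satisfy:

1. $\mathbb E V(x)\le V^*+\varepsilon$;
2. $\mathbb E\|Rx\|\le\varphi$;
3. no follower can lower his expected net cost by more than $\delta$ by deviating alone.

The expectations are over the seeds. Condition 3 is the approximate ex-post Nash condition of [1, Definition 2].

**Example 1.** Choosing $x=0$ with no taxes is $(N/2,0,0)$-faithful and needs no communication. Hence any lower bound on $\delta$ must assume some accuracy.

Messages must also be restricted, since otherwise the followers could report their types in one round.

**Definition 2.** In a *price mechanism*, in each round the leader sends each follower a price vector $p$ and a point $w$. The suggested reply consists of the demand $\hat x_i=\arg\min\{v_i(\cdot)+\langle p,\cdot\rangle\}$ and the values $v_i(\hat x_i)$ and $v_i(w)$, as exact real numbers. In a *$B$-bit mechanism*, $B\ge1$, the messages are arbitrary, but for fixed seeds the followers' transcript takes at most $2^B$ values.

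The queries of a price mechanism are those used in Algorithm 1 of [1].

## III. Two Faithful Implementations of Dual Decomposition

Let $x(p)$ minimize $V(x)+\langle p,Rx\rangle$. Its blocks are the demands at the prices $R_i^Tp$. For $\lambda\in[0,1]$ put

$$D_\lambda(p)=\tfrac\lambda2\|p\|^2-\min_x\{V(x)+\langle p,Rx\rangle\}.$$

This function is $\lambda$-strongly convex. Its gradient $\lambda p-Rx(p)$ is 2-Lipschitz and can be evaluated in one round. Regularizing the dual in this way is standard [11].

We use the following known result. Let $D$ be convex with 2-Lipschitz gradient and a minimizer $p^*$. Nesterov's fast gradient method followed by the method OGM-G, started at $p^0$ and using $k$ gradients in total, returns a point $p$ with

$$\|\nabla D(p)\|\le C_1\|p^0-p^*\|/k^2,\tag{2}$$

where $C_1$ is absolute [12], [13]. We call this a *stage of length $k$*.

> **Algorithm 1:** Distributed mechanism with parameters $\lambda,k,s$. (L) marks the leader and (F) the followers.
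>
> 1. (L) Set $p=0$.
> 2. (L, F) Run $s$ consecutive stages of length $k$ on $D_\lambda$.
> 3. (F) Report $\hat x=x(p)$ and the values $v_i(\hat x_i)$.
> 4. If $\lambda>0$: (L) set $x=\hat x$ and $t_i=\sum_{j\ne i}v_j(x_j)+\|Rx\|^2/(2\lambda)$.
> 5. If $\lambda=0$: (L) set $x=\hat x-R^TR\hat x$; (F) report $v_i(x_i)$; (L) set $t_i=\sum_{j\ne i}v_j(x_j)$.

Step 5 is the projection and tax of [1]. Step 4 is the Groves tax of an affine minimizer in the sense of Roberts [14].

**Theorem 1.** In every dimension, Algorithm 1 gives deterministic $K$-round price mechanisms that are

(a) $(CN/K^2,\,0,\,CN/K^2)$-faithful, for $K\ge3$;

(b) $(\varepsilon,\,\varepsilon,\,\varepsilon e^{-cK\sqrt{\varepsilon/N}})$-faithful, for $0<\varepsilon\le1$ and $K\ge C\sqrt{N/\varepsilon}$.

*Proof.* Optimality of $x(p)$ gives $x(p)+\zeta+R^Tp=0$ for some $\zeta$ with $\|\zeta\|\le\sqrt N$. Hence $p=-Rx(p)-R\zeta$ and

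$$\nabla D_\lambda(p)=(1+\lambda)p+R\zeta=-(1+\lambda)Rx(p)-\lambda R\zeta.\tag{3}$$

The function $D_\lambda$ has a minimizer $p^*$, and (3) shows that $\|p^*\|\le\sqrt N$.

(a) Take $\lambda=0$, $s=1$ and $k=K-2$. By (2), $r:=\|R\hat x\|\le C\sqrt N/K^2$. Weak duality gives $V(\hat x)\le V^*+\|p\|r$, and $\|p\|\le\sqrt N+r$. Projection does not increase the quadratic part of $V$, so $V(x)\le V^*+2\sqrt N r+r^2$. Whatever a single follower reports, $x$ is feasible and his net cost is $V(x)\ge V^*$. This proves (a).

(b) Take $\lambda=\varepsilon/(2N)$, $k=\lceil\sqrt{2C_1/\lambda}\rceil$ and $s=\lfloor(K-1)/k\rfloor\ge1$. By (2) and strong convexity, each stage halves $\|p-p^*\|$, and at the end $\|\nabla D_\lambda(p)\|\le\lambda\sqrt N\,2^{-s}$. By (3), $\|Rx\|\le2\lambda\sqrt N\le\varepsilon$.

Whatever a single follower reports, his net cost is $\Phi(x)=V(x)+\|Rx\|^2/(2\lambda)$. Since $\min\Phi\ge-D_\lambda(p)$,

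$$\Phi(x(p))-\min\Phi\le\Phi(x(p))+D_\lambda(p)=\frac{\|\nabla D_\lambda(p)\|^2}{2\lambda}\le\varepsilon4^{-s}.$$

This bounds the gain from a deviation. It also bounds the efficiency loss, because $V\le\Phi$ and $\min\Phi\le V^*$. ∎

**Remark 1.** Take $\varepsilon=1/K$ in (b). The efficiency loss and the violation then tend to zero, and the incentive is at most $e^{-c\sqrt{K/N}}$.

## IV. Rotated Types

From now on $N=2$ and $R=[I\ \ {-I}]/\sqrt2$, so the constraint is the consensus condition $x_1=x_2$. Fix a sufficiently large absolute constant $C_0$.

**Definition 3.** Let $0<\eta\le1/2$. A $K$-round mechanism is *$\eta$-limited* if it is a price mechanism and $d\ge(K/\eta)^{C_0}$, or if it is a $B$-bit mechanism and $d\ge\sqrt B\,(K/\eta)^{C_0}$.

In this section we fix an $\eta$-limited $(\varepsilon,\varphi,\delta)$-faithful mechanism with $\varepsilon\le1$. Since $V(x)\ge\frac14\|x\|^2-2$ and $V^*\le0$, every type profile satisfies

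$$\mathbb E\|x\|^2\le12.\tag{4}$$

### A. Cancelling the tax

Fix a profile $\theta=(\theta_1,\theta_2)$. Draw $W$ uniformly from the orthogonal group $O(d)$ and run the mechanism on the types $\theta_i^W=\theta_i\circ W^T$. Put

$$y_i=W^Tx_i,\qquad y=(y_1+y_2)/2.$$

Expectations now include $W$. With $V$ and $V^*$ referring to $\theta$, convexity of the quadratic and the Lipschitz property give

$$\mathbb E\|y_i-y\|\le\varphi,\qquad \mathbb EV(y,y)\le V^*+\varepsilon+2\varphi.\tag{5}$$

**Lemma 1.** If $G\in O(d)$ leaves the other follower's type unchanged, that is, $\theta_{-i}\circ G=\theta_{-i}$, then

$$\mathbb E\theta_i(y_i)\le\mathbb E\theta_i(Gy_i)+\delta.$$

*Proof.* Let $\mathbb E_W$ denote expectation in the run on $\theta^W$, and let $\tau(W)=\mathbb E_W[t_i+\frac12\|x_i\|^2]$. The profiles $\theta^W$ and $\theta^{WG}$ differ only in the type of follower $i$. Type $\theta_i^W$ may run the algorithm suggested for $\theta_i^{WG}$, so

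$$\tau(W)-\tau(WG)\le\mathbb E_{WG}\theta_i(Gy_i)-\mathbb E_W\theta_i(y_i)+\delta.$$

By (4), this inequality and the reverse imitation show that $\tau(W)-\tau(WG)$ is bounded. If $\tau$ is truncated, this difference has mean zero, since $W$ and $WG$ have the same law. By dominated convergence the same holds without truncation. Integrating over $W$ proves the lemma. ∎

In high dimension, a random rotation can imitate a contraction by sending the unwanted part of a vector to directions that the type ignores. Put $q=\lceil2/\eta^2\rceil$, and write $\Pi_L$ for the orthogonal projector onto $L$.

**Lemma 2.** Let $\bigoplus_jH_j$ be an orthogonal decomposition of a Euclidean space. Let $L$ be a subspace with $\dim H_j\ge q\dim(\Pi_{H_j}L)$ for all $j$, and let $T$ be a contraction preserving each $H_j$. Then there is a random orthogonal map $G$ preserving each $H_j$ such that

$$\mathbb E\|\Pi_L(G-T)w\|^2\le\eta^2\|w\|^2\quad\text{for all }w.$$

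*Proof.* Since $L\subset\bigoplus_j\Pi_{H_j}L$, it suffices to treat a single block. Let $r=\dim L$, $\tilde T=\Pi_LT$ and $Z=(\ker\tilde T)^\perp$, so that $\dim Z\le r$. Choose an isometry $\iota:Z\to L^\perp$. On $Z$ define the isometry

$$G=\tilde T+\iota\,(I-\tilde T^T\tilde T)^{1/2},$$

and extend it by a uniformly random isometry from $Z^\perp$ onto $(GZ)^\perp$. Then $\Pi_L(G-T)w=\Pi_LG\,\Pi_{Z^\perp}w$. Its mean square is at most $\|w\|^2r/(qr-r)\le\eta^2\|w\|^2$. ∎

### B. Two hard profiles

Fix $\beta\in(0,1]$ and an integer $n$ with $K<n\le2K/\eta$. In the space of square-summable sequences with basis $e_0,e_1,\dots$, let $P_\infty$ and $Q_\infty$ be the projectors onto the closed spans of

$$\{\beta e_0-e_1,\ e_2-e_3,\ e_4-e_5,\dots\}\quad\text{and}\quad\{e_1-e_2,\ e_3-e_4,\dots\},$$

respectively. Define $P_n,Q_n$ on $\mathbb R^{2n+1}$ in the same way, keeping the vectors that involve only $e_0,\dots,e_{2n}$. Telescoping and the Cauchy–Schwarz inequality give

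$$|z_j-\beta z_0|\le\sqrt{2j}\,\big(\|P_\infty z\|+\|Q_\infty z\|\big),\qquad j\ge1.\tag{6}$$

The same holds for $P_n,Q_n$ when $j\le2n$.

Write a vector of $\mathbb R^d$ as $w=(w',w'')\in H\times H$. If $d$ is odd, there is one more coordinate, which the types ignore. Decompose $H$ orthogonally as

$$H=E\oplus F_P\oplus F_Q\oplus F_S\oplus F_0,\qquad E=\mathbb R^{2n+1}\otimes\mathbb R^m,$$

where $F_P,F_Q,F_S$ each have dimension $q\dim E$, and $\dim F_0\ge q\dim F_0^\perp$. This is possible with $m\ge c\,d\,(\eta/K)^5$. Define three projectors on $H$:

- $P$ equals $P_n\otimes I$ on $E$, the identity on $F_P$, and zero elsewhere.
- $Q$ equals $Q_n\otimes I$ on $E$, the identity on $F_Q$, and zero elsewhere.
- $S$ projects onto $E\oplus F_Q\oplus F_S$, so that $QS=Q$.

We call $e_j\otimes\mathbb R^m$ the $j$-th *layer*. Fix a unit vector $\omega_0\in\mathbb R^m$ and identify $e_j$ with $e_j\otimes\omega_0\in H$. The span of $e_0,\dots,e_{2n}$ is invariant under $P$, $Q$ and $S$.

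With $\psi(w)=\sqrt{1+\|w\|^2}-1$, the two profiles are

$$\text{(I)}\quad\theta_1(w)=\tfrac13\big(\|Pw''\|-\langle e_0,w'\rangle\big),\qquad\theta_2(w)=\tfrac13\big(\|Qw''\|+\psi(Sw'-Sw'')\big);$$

$$\text{(II)}\quad\theta_1(w)=\tfrac13\big(\|Pw''\|-\langle e_0,w''\rangle\big),\qquad\theta_2(w)=\tfrac13\|Qw''\|.$$

All four functions are admissible types. In either profile, every contraction $T$ of $H$ that commutes with $Q$ and $S$ satisfies

$$\mathbb E\theta_1(y_1)\le\mathbb E\theta_1(Ty_1',Ty_1'')+\delta+C\eta.\tag{7}$$

To see this, apply Lemma 2 with $L=E\oplus F_P$ and the blocks $\operatorname{ran}Q$, $\operatorname{ran}(S-Q)$ and $\ker S$. These blocks contain $F_Q$, $F_S$ and $F_0$, and the projections of $L$ onto them lie in $E$, $E$ and $F_P$. So the dimension condition holds. The resulting map $(G,G)$ leaves $\theta_2$ unchanged, while $\theta_1$ depends only on $\Pi_Lw'$ and $\Pi_Lw''$. Averaging Lemma 1 over $G$ and using (4) gives (7).

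### C. One layer per round

The next lemma says that the decision barely reaches past $e_K$. Statements of this kind are the usual tool in optimization lower bounds [5], [6], and we claim no novelty for it. The proof follows the pointer-chasing argument of Nisan and Wigderson [15].

We use Talagrand's inequality on $SO(m)$, $m\ge3$. Let $\mathcal W$ denote the quadratic Wasserstein distance, taken in the Frobenius norm for matrices and the Euclidean norm for vectors. Every law $\nu$ on $SO(m)$ satisfies

$$\mathcal W(\nu,\mathrm{Haar})^2\le\frac Cm\,\mathrm{KL}(\nu\,\|\,\mathrm{Haar}).\tag{8}$$

This follows from the logarithmic Sobolev inequality on $SO(m)$ [16, Ch. 5] and the Otto–Villani theorem [17].

**Lemma 3.** In either profile, $\sum_{j=K+1}^{2n}\mathbb E|\langle e_j,y_i''\rangle|\le\eta$ for $i=1,2$.

*Proof.* Let $U_1,\dots,U_{2n}$ be independent and uniform in $SO(m)$. In both copies of $H$, let $\Delta$ act on layer $j\ge1$ by $U_j\cdots U_1$, and as the identity elsewhere. We may generate $W$ as $W_0\Delta$, with $W_0$ uniform and independent. Condition on $W_0$ and all seeds, and use the coordinates given by $W_0$.

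The map $\Delta$ fixes $e_0$ and commutes with $S$. Moreover, $\Delta P\Delta^T$ depends only on the $U_j$ with odd $j$, and $\Delta Q\Delta^T$ only on those with even $j$. We may therefore regard the odd matrices as the input of follower 1, and the even ones as the input of follower 2. Put $\omega_j=U_j\omega_{j-1}$. Then $\langle e_j,y_i''\rangle$ is the inner product of $\omega_j$ with layer $j$ of $x_i''$.

For a price mechanism we first make the replies more informative. At price $(p',p'')$, let $Z$ be the smallest subspace containing $e_0,p',p''$ that is invariant under the projectors in the follower's type. Projecting both components of a decision onto $Z$ does not increase his objective. Hence his demand lies in $Z\times Z$. His whole reply is thus determined by the images of $e_0,p',p'',w',w''$ under these projectors. So we may assume that in each round he reveals $U_ju$ and $U_j^Tu$, for each of his matrices, at no more than $C$ vectors $u$ determined by earlier messages.

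Let $\mathcal F_k$ be generated by $\omega_1,\dots,\omega_k$ and the messages of the first $k$ rounds, with no messages after round $K$. Each revealed item is a function of earlier items and of one follower's input. Hence the two inputs remain conditionally independent. Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^m$, and put

$$d_k^2=\mathbb E\,\mathcal W\big(\mathrm{law}(\omega_{k+1}\mid\mathcal F_k),\sigma\big)^2.$$

Then $d_0=0$.

For $1\le k<2n$, let $\mathcal F'$ be $\mathcal F_{k-1}$ together with the round-$k$ message of the owner of $U_{k+1}$. Let $\nu=\mathrm{law}(U_{k+1}\mid\mathcal F')$. The other round-$k$ message and $\omega_k$ are functions of $\mathcal F_{k-1}$ and the other follower's input. By conditional independence,

$$\mathrm{law}(U_{k+1}\mid\mathcal F_k)=\nu,\qquad\mathrm{law}(\omega_k\mid\mathcal F')=\mathrm{law}(\omega_k\mid\mathcal F_{k-1}).$$

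Let $\Psi(\omega)=\mathcal W(\mathrm{law}(U\omega),\sigma)$, where $U\sim\nu$. Then $d_k^2=\mathbb E\Psi(\omega_k)^2$, and $\Psi$ is 1-Lipschitz. An optimal coupling of $\nu$ with Haar measure gives $\int\Psi^2d\sigma\le\mathcal W(\nu,\mathrm{Haar})^2/m$. Coupling $\omega_k$ with a uniform vector, conditionally on $\mathcal F'$, now yields

$$d_k\le d_{k-1}+\Lambda/\sqrt m\qquad\text{whenever}\qquad\mathbb E\,\mathcal W(\nu,\mathrm{Haar})^2\le\Lambda^2.$$

For a $B$-bit mechanism, $\mathbb E\,\mathrm{KL}(\nu\|\mathrm{Haar})$ is the mutual information between $U_{k+1}$ and $\mathcal F'$. It is at most $B$, since $\omega_1,\dots,\omega_{k-1}$ are independent of $U_{k+1}$. By (8) we may take $\Lambda^2=CB/m$.

For a price mechanism, $\nu$ is uniform among the rotations with a prescribed action on a subspace of dimension $r\le CK\le m-2$. A Haar rotation can be given this action by composing it with $r$ plane rotations that depend only on its action on that subspace. The result has law $\nu$, and the change has squared Frobenius norm at most $8r$. So we may take $\Lambda^2=CK$.

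For $j>K$, the decision is $\mathcal F_{j-1}$-measurable. Couple $\omega_j$ with a uniform vector, remove the conditioning, and use (4). This gives

$$\mathbb E|\langle e_j,y_i''\rangle|\le C(j\Lambda+1)/\sqrt m.$$

The sum over $j$ is at most $Cn^2(\Lambda+1)/\sqrt m$, which is at most $\eta$ when $C_0$ is large enough. ∎

## V. Feasible Mechanisms

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. If a $(c_0/K^2)$-limited $K$-round mechanism for two-follower consensus is $(\varepsilon,\varphi,\delta)$-faithful with $\varepsilon\le c_0$, then

$$\delta+\varphi\ge c_0/K^2.$$

In particular, a feasible mechanism satisfying these assumptions has $\delta\ge c_0/K^2$.

We use profile (I). Accuracy forces the chain to start from a nonzero value. Each follower can cheaply arrange for his own half of the chain constraints to hold. Together, the two halves carry the starting value further than Lemma 3 allows.

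*Proof.* Take $n=K+1$, $\eta=c_0/K^2$ and $\beta=c_1n^{-3/2}$. The small constant $c_1$ is chosen before $c_0$, and the constants $C$ below depend on neither. Suppose that $\delta+\varphi<c_0/K^2$. Put

$$\kappa=n\beta^2,\qquad\gamma=\delta+\varphi+\eta,\qquad a=\langle e_0,y'\rangle,\qquad z_j=\langle e_j,y''\rangle.$$

Let $\xi$ be the unit vector along $e_0+\beta(e_1+\dots+e_{2n})$. Then $P\xi=Q\xi=0$ and $\xi_0:=\langle e_0,\xi\rangle\ge1-\kappa$.

*Step 1: accuracy.* The function

$$\Gamma(r,s)=r^2+s^2+\tfrac13\big(\psi(r-s)-r\big)$$

is 2-strongly convex on $\mathbb R^2$. Its minimizer $(r^*,s^*)$ has $s^*\ne0$. Otherwise $\partial_s\Gamma=0$ would force $r^*=0$, whereas $\partial_r\Gamma(0,0)\neq0$.

We have $V(y,y)\ge\Gamma(a,z_0)$. Giving both followers $(r^*\xi,s^*\xi)$ shows that $V^*\le\min\Gamma+C\kappa$. By (5),

$$\mathbb E(z_0-s^*)^2\le\varepsilon+2\varphi+C\kappa.$$

Thus $\mathbb E|z_0|\ge|s^*|/2$ when $c_0$ and $c_1$ are small.

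*Step 2: follower 1.* Apply (7) with $T=\xi e_0^T$. By (5), replacing $y_1$ with $y$ costs at most $2\varphi$. Hence

$$\mathbb E\|Py''\|\le(1-\xi_0)\,\mathbb E|a|+C\gamma\le C(\kappa+\gamma).\tag{9}$$

*Step 3: follower 2.* Let $\tilde e=(e_0+\beta e_1)/\sqrt{1+\beta^2}\in\ker P$ and $b=\langle\tilde e,y''\rangle$. We apply Lemma 2 twice.

First take $T=\xi\tilde e^T$, $L=\operatorname{ran}S$, and the blocks $\operatorname{ran}P\supset F_P$ and $\ker P\supset F_0$. The projections of $L$ onto these blocks lie in $E$ and $F_0^\perp$, so the dimension condition holds. Call the resulting map $G''$.

Next take the single block $e_0^\perp$, with $T=0$ and $L=\operatorname{ran}S\cap e_0^\perp$. Extend the resulting map to a map $G'$ of $H$ that fixes $e_0$.

The pair $(G',G'')$ leaves $\theta_1$ unchanged, and $\theta_2$ depends only on $Sw'$ and $Sw''$. Since $3\theta_2(y)\ge\|Qy''\|+\psi(a-z_0)$, Lemma 1 and (5) give

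$$\mathbb E\big[\|Qy''\|+\psi(a-z_0)\big]\le\mathbb E\psi(ae_0-b\xi)+C\gamma.$$

Now $\|ae_0-b\xi\|^2=(a-b)^2+2ab(1-\xi_0)$, so

$$\psi(ae_0-b\xi)\le\psi(a-z_0)+|b-z_0|+\kappa|ab|.$$

Expanding $e_0$ along $\tilde e$ and $\beta e_0-e_1$ gives $|b-z_0|\le\beta^2|b|+\beta\|Py''\|$. With (4) and (9), we obtain

$$\mathbb E\|Qy''\|\le C(\kappa+\gamma).\tag{10}$$

*Step 4: the chain.* Combine (6) at $j=2n$ with Step 1, (9), (10) and Lemma 3:

$$\tfrac12|s^*|\,\beta\le\beta\,\mathbb E|z_0|\le\eta+C\sqrt n\,(n\beta^2+\gamma).$$

Since $\sqrt n\,n\beta^2=c_1\beta$, a sufficiently small $c_1$ gives $\gamma\ge c\,\beta/\sqrt n=c\,c_1n^{-2}$. On the other hand, $\gamma<2c_0/K^2\le8c_0n^{-2}$. This is a contradiction for small $c_0$. ∎

**Remark 2.** The second copy of $H$ is what makes Step 3 possible. Follower 2 cannot rotate the direction that carries the linear term of $\theta_1$. The term $\psi$ transfers part of the decision to the second copy, where both followers can act on it.

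## VI. Approximately Feasible Mechanisms

Theorem 2 gives no bound on $\delta$ once the violation exceeds $c_0/K^2$. To match Theorem 1(b) we must exhibit exponentially small gains, so the deviation has to be adapted to the mechanism. The following lemma does this. For a random sequence $z$, put

$$J(z)=\mathbb E\big[\|P_\infty z\|-z_0\big].$$

**Lemma 4.** Fix $A>0$. Let $\ell$ be a sufficiently large integer and let $\beta=\ell^{-3/2}$. Suppose that a random vector $z\in\operatorname{span}(e_0,\dots,e_{2K})$ satisfies

$$\mathbb E\|z\|^2\le12,\qquad\mathbb Ez_0\ge\tfrac17,\qquad\mathbb E\big(\|P_\infty z\|+\|Q_\infty z\|\big)\le A\ell^{-2}.$$

Then some contraction $T$ commuting with $Q_\infty$ satisfies

$$J(z)-J(Tz)\ge c\,\ell^{-2}e^{-CK/\ell}.$$

In this lemma, $c$, $C$ and the threshold on $\ell$ depend only on $A$.

We need a cutoff. For an integer $r\ge1$, let $X_r$ fix $e_0$ and multiply $e_{2j-1}$ and $e_{2j}$ by $\max(1-j/r,0)$. This contraction commutes with $Q_\infty$. On each pair $e_{2j},e_{2j+1}$ it is within $1/r$ of a scalar in $[0,1]$, so

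$$\|P_\infty X_rw\|\le\|P_\infty w\|+\|w\|/r.\tag{11}$$

Let $\hat\xi$ be the unit vector along $X_\ell(1,\beta,\beta,\dots)$. For $\beta=\ell^{-3/2}$, direct computation gives

$$Q_\infty\hat\xi=0,\qquad\|P_\infty\hat\xi\|\le\ell^{-2},\qquad\hat\xi_0\ge1-\ell^{-2}.\tag{12}$$

*Proof of Lemma 4.* We drop the subscript $\infty$.

*Step 1: a saddle point.* Let $T$ range over contractions commuting with $Q$. Let $u$ range over random vectors in the unit ball of $\operatorname{ran}P$. These sets are convex, and they are compact in the weak operator topology and the weak $L^2$ topology, respectively. The function $\mathbb E\langle u-e_0,Tz\rangle$ is affine and continuous in each variable. By the minimax theorem [18], it has a saddle point $(T,u)$.

Put $z^*=Tz$, $g=e_0-u$ and $\alpha=\|Pz^*\|$. The saddle point conditions show that $Pz^*=\alpha u$ almost surely, that $T$ minimizes $J(Tz)$, and that $T$ maximizes $\mathbb E\langle g,Tz\rangle$ for this $g$.

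Let $Y$ be the block-diagonal part of $\mathbb E[gz^T]$ with respect to $\operatorname{ran}Q\oplus\ker Q$. It has finite rank. Let $M=YT^T$. For $s,s'$ in the same block,

$$s^TMs'=\mathbb E\big[\langle g,s\rangle\langle z^*,s'\rangle\big].$$

Write $\|\cdot\|_*$ for the nuclear norm. Maximality of $T$ gives $\operatorname{tr}M=\|Y\|_*\ge\|M\|_*$, so $M$ is symmetric and positive semidefinite. Also $M^2\preceq YY^T$, and hence $M\preceq(YY^T)^{1/2}$. The traces agree, so equality holds. The polar decomposition then gives $Y=MO$ for a contraction $O$.

Let $\Pi$ project onto $\operatorname{span}(e_0,\dots,e_{2K})$. It commutes with $Q$, so $Y=Y\Pi$, and

$$\operatorname{tr}Y=\operatorname{tr}(\Pi M^{1/2}M^{1/2}O)\le\tfrac12\big(\operatorname{tr}\Pi M\Pi+\operatorname{tr}M\big).$$

Since $J(z)\ge-\operatorname{tr}Y$ and $J(z^*)=-\operatorname{tr}M$, we obtain

$$J(z)-J(z^*)\ge\tfrac12\sum_{i>2K}M_{ii}.\tag{13}$$

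*Step 2: a moment sequence.* Define random scalars $a_j,b_j$ by

$$u=a_0(\beta e_0-e_1)+\sum_{j\ge1}a_j(e_{2j}-e_{2j+1}),$$

$$(I-P)z^*=b_0(\beta^{-1}e_0+e_1)+\sum_{j\ge1}b_j(e_{2j}+e_{2j+1}).$$

Put $h_{j,k}=\mathbb E[a_jb_k]$. Since $|a_j|\le1$, we have $|h_{j,k}|\le\mathbb E|b_k|$, which tends to zero as $k\to\infty$.

For $j\ge0$ let $s_j^\pm=e_{2j+1}\pm e_{2j+2}$. Then $s_j^+\in\ker Q$ and $s_j^-\in\operatorname{ran}Q$. Using $Pz^*=\alpha u$,

$$\langle g,s_j^\pm\rangle=a_j\mp a_{j+1},\qquad\langle z^*,s_j^\pm\rangle=b_j\pm b_{j+1}-\alpha\langle g,s_j^\pm\rangle.\tag{14}$$

Consider the two matrices

$$A^\pm_{jk}:=\mathbb E\big[(a_j\mp a_{j+1})(b_k\pm b_{k+1})\big]=(s_j^\pm)^TMs_k^\pm+\mathbb E\big[\alpha\langle g,s_j^\pm\rangle\langle g,s_k^\pm\rangle\big].\tag{15}$$

The right side shows that both are symmetric and positive semidefinite. Expanding the left side gives

$$A^+_{jk}+A^-_{jk}=2(h_{j,k}-h_{j+1,k+1}),\qquad A^+_{jk}-A^-_{jk}=2(h_{j,k+1}-h_{j+1,k}).$$

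Summing the first identity along diagonals shows that $(h_{j,k})$ is symmetric and positive semidefinite. The right side of the second identity is therefore antisymmetric in $(j,k)$. Its left side is symmetric, so both vanish. Thus $h_{j,k}$ depends only on $j+k$, and we write it as $h_{j+k}$.

By Hamburger's theorem [19], a sequence whose Hankel matrix is positive semidefinite is the moment sequence of a nonnegative measure $\nu$ on $\mathbb R$. Our sequence is bounded, so $\nu$ is supported on $[-1,1]$. Hence

$$h_j=\int\rho^j\,d\nu(\rho),\qquad A^\pm_{jk}=\int\rho^{j+k}(1-\rho^2)\,d\nu(\rho).\tag{16}$$

*Step 3: the gain dominates a high moment.* Let $\hat s_j^\pm=s_j^\pm\pm s_{j+1}^\pm$. By (14), both vectors have inner product $a_j-a_{j+2}$ with $g$. The terms containing $\alpha$ in (15) therefore cancel in the following difference, and (16) gives

$$(\hat s_j^+)^TM\hat s_{j+1}^+-(\hat s_j^-)^TM\hat s_{j+1}^-=\int\rho^{2j+1}(1-\rho^2)\big[(1+\rho)^2-(1-\rho)^2\big]d\nu=4(h_{2j+2}-h_{2j+4}).$$

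Since $M\succeq0$, the left side is at most $C\sum_{i=2j+1}^{2j+6}M_{ii}$. Summing over $j\ge K$ and using (13),

$$J(z)-J(z^*)\ge c\,h_{2K+2}.\tag{17}$$

*Step 4: the mean of $z^*$.* We have $g_0=1-\beta a_0$ and $z_0^*=b_0/\beta+\alpha\beta a_0$. The symmetry $e_0^TMs_j^+=(s_j^+)^TMe_0$ reads

$$\mathbb E\big[(1-\beta a_0)\langle z^*,s_j^+\rangle\big]=\mathbb E\big[(a_j-a_{j+1})(b_0/\beta+\alpha\beta a_0)\big].$$

Substitute (14) into $\mathbb E[a_0\langle z^*,s_j^+\rangle]$. The terms containing $\alpha$ cancel again, leaving

$$\mathbb E\langle z^*,s_j^+\rangle=\beta(h_j+h_{j+1})+(h_j-h_{j+1})/\beta.$$

Adding this identity at the indices $2j$ and $2j+1$ gives

$$\mu_j:=\sum_{i=4j+1}^{4j+4}\mathbb Ez_i^*=\int\rho^{2j}\Big[\beta(1+\rho)^2+\frac{1-\rho^2}\beta\Big]d\nu.\tag{18}$$

The bracket is nonnegative on $[-1,1]$.

*Step 5: the moments decay slowly.* Since $T$ is a contraction commuting with $Q$, we have $\mathbb E\|Qz^*\|\le A\ell^{-2}$. The inequality $J(z^*)\le J(z)$ gives $\mathbb Ez_0^*\ge1/8$. Comparing $T$ with $\hat\xi e_0^TT$ and using (12) gives $\mathbb E\|Pz^*\|\le C\ell^{-2}$. By (6),

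$$|\mathbb Ez_i^*-\beta\,\mathbb Ez_0^*|\le C\beta\sqrt{i/\ell}.$$

As $1/8\le\mathbb Ez_0^*\le\sqrt{12}$, there is an integer $r\ge c\ell$ such that $\beta/4\le\mu_j\le16\beta$ for $0\le j\le r$. For $j\ge r$, Jensen's inequality in (18) gives $\mu_j/\mu_0\ge(\mu_r/\mu_0)^{j/r}$. Hence $\mu_j\ge\frac\beta4\,64^{-j/r}$ for every $j$. Summing (18) over $\ell$ consecutive indices,

$$c\,\ell\beta\,e^{-CK/\ell}\le\sum_{j=K+1}^{K+\ell}\mu_j\le\Big(4\beta\ell+\frac1\beta\Big)h_{2K+2}\le\frac5\beta\,h_{2K+2}.$$

Since $\ell\beta^2=\ell^{-2}$, the lemma follows from (17). ∎

**Theorem 3.** Let $\varepsilon>0$ be at most a sufficiently small absolute constant. Every $\eta$-limited $K$-round $(\varepsilon,\varepsilon,\delta)$-faithful mechanism for two-follower consensus satisfies

$$\delta\ge c\,\varepsilon\,e^{-CK\sqrt\varepsilon}-C\eta.$$

*Proof.* We may assume $\eta<\varepsilon$, since otherwise the claim is trivial. Use profile (II) with

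$$\ell=\lceil\varepsilon^{-1/2}\rceil,\qquad\beta=\ell^{-3/2},\qquad n=\lceil K/\eta\rceil\ge\ell.$$

Completing the square gives

$$V(y,y)\ge\big(\langle e_0,y''\rangle-\tfrac16\big)^2-\tfrac1{36}+\tfrac13\big(\|Py''\|+\|Qy''\|\big).$$

By (12), giving both followers $(0,\hat\xi/6)$ shows that $V^*\le-\frac1{36}+\ell^{-2}$. Therefore (5) yields

$$\mathbb E\Big[\big(\langle e_0,y''\rangle-\tfrac16\big)^2+\|Py''\|+\|Qy''\|\Big]\le C\varepsilon.$$

Let $\Pi$ project onto $\operatorname{span}(e_0,\dots,e_{2K})$, and let $z=\Pi y_1''$. By the last inequality, (4), (5) and Lemma 3, the vector $z$ satisfies the hypotheses of Lemma 4 with an absolute constant $A$. Let $T$ be the contraction that the lemma provides.

The map $\hat T=X_nT\Pi$ takes values in $\operatorname{span}(e_0,\dots,e_{2n-2})$. It thus defines a contraction of $H$ that commutes with $Q$ and $S$. Lemma 3 and (11) give, respectively,

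$$3\,\mathbb E\theta_1(y_1)\ge J(z)-\eta,\qquad3\,\mathbb E\theta_1(\hat Ty_1',\hat Ty_1'')\le J(Tz)+C/n.$$

By (7), $3\delta\ge J(z)-J(Tz)-C\eta$. Lemma 4 completes the proof. ∎

**Corollary 1.** There are absolute constants $c_2,C_2>0$ such that the following holds for two-follower consensus with the costs in (1). Let $0<\delta\le\varepsilon\le c_2$ and $d\ge\delta^{-C_2}$. Over all randomized price mechanisms and all taxes, the least number of rounds is

- $\Theta(\delta^{-1/2})$ for $(\varepsilon,0,\delta)$-faithfulness;
- $\Theta(\varepsilon^{-1/2}\log(2\varepsilon/\delta))$ for $(\varepsilon,\varepsilon,\delta)$-faithfulness.

Both lower bounds also hold for $B$-bit mechanisms with $B\le\delta^{2C_2}d^2$.

*Proof.* The upper bounds follow from Theorem 1. Both claimed orders are $O(\delta^{-1/2})$, so for the lower bounds we may assume $K\le\delta^{-1/2}$. For large $C_2$, the mechanism is then both $(c_0/K^2)$-limited and $\delta$-limited.

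Theorem 2 gives $K\ge c\delta^{-1/2}$ in the first case and $K\ge c\varepsilon^{-1/2}$ in the second. In the second case, Theorem 3 with $\eta=\delta$ also gives $K\ge c\varepsilon^{-1/2}\log(c\varepsilon/\delta)$. The last two bounds together prove the claim. ∎

**Remark 3.** The hard types are nonsmooth, and the deviations depend on the other follower's type, as ex-post equilibrium permits. We make no claim about smooth costs, fixed dimension or Bayesian incentive compatibility. Theorem 3 bounds the loss and the violation by the same $\varepsilon$. We do not know whether it remains true when only the violation is at most $\varepsilon$ and the loss is a small constant.

## VII. Conclusions

We determined how fast the incentive to deviate can vanish under price and value queries, for two followers in high dimension whose costs are a fixed quadratic plus a convex Lipschitz function. With feasible decisions and a small efficiency loss, the optimal rate is $K^{-2}$, and the tax of [1] attains it with accelerated prices. No other tax and no randomization improves this rate. When a violation as large as the permitted loss is allowed, the incentive decays exponentially. Adding a quadratic penalty to the Groves tax then achieves the optimal number of rounds up to a constant factor.
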